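# How Many Models Does Extrapolation Save in a Model Soup? Sharp Bounds under Symmetric and Gaussian Fine-tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned model soup combines fine-tuned models with trained coefficients. The Hyperplane Learned Soup of Li et al. [1] lets these coefficients leave the probability simplex. We determine how many fine-tuned models this extrapolation can save when the models are i.i.d. and both soups are optimized exactly. If the models are symmetrically distributed and the target sublevel set is star-shaped about their center, the expected saving is at most a factor of two, in every dimension. This follows from an inequality that contains Wendel's formula as an equality case. For Gaussian models and a convex target at Mahalanobis distance $\rho$, the sharp factor, as the number of models grows, is $1/\mathbb E(g-\rho)_+^2$ with $g$ standard normal. For log-concave models and a convex target containing their mean, the worst-case factor in dimension $D$ is between $c\log D$ and $C\log^2D$. Layer-wise extrapolation can save a factor of order $D$, even with two layers, symmetric models and a quadratic loss.

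## 1 Introduction

A hyperparameter search leaves behind many models fine-tuned from one initialization, and a model soup [2] merges them into a single network. Two ways of learning the merge are in use:

1. *Learned-Soup* [2] searches the convex hull of the models.
2. *HL-Soup* and its memory-efficient implementation *MEHL-Soup* [1] search their affine hull.

With 72 ViT-B/32 models on ImageNet, Li et al. [1] report 80.88% accuracy for Learned-Soup and 81.20% for MEHL-Soup, and suggest extrapolation as the reason. They also observe that one fine-tuning run costs more than building the whole soup, and they compare their method with Greedy-Soup by the number of models needed to reach a given accuracy.

This raises the question of how many models extrapolation can save. The affine hull is unbounded, and the simplex occupies just one of its exponentially many sign patterns. One might therefore expect that a better hyperplane optimizer could produce very large savings.

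In this paper, we prove lower bounds on the number of models needed by *every* method that outputs a point of the hyperplane, whatever its memory and running time. The bounds compare the two soups on the same instance. Our contributions are as follows:

- For symmetric models and a target that is star-shaped about their center, Learned-Soup on $N$ models succeeds at least as often as HL-Soup on a random half of them (Theorem 1). No convexity, moment or dimension condition is needed, and the factor two is optimal.
- For Gaussian models with any mean and covariance and a convex target, we find the asymptotically sharp saving as a function of the bias (Theorem 2). It is Gardner's perceptron formula at a negative margin.
- For layer-wise soups, the factor two survives, up to lower-order terms, when the layers are independent and the assumptions hold layer by layer. Without these conditions, two extrapolated models can outperform $D/2$ interpolated ones (Theorem 3).
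- For a convex target containing the mean, replacing symmetry by log-concavity allows a saving of order $\log D$, but no more than $C\log^2D$ (Theorem 4). Centering and light tails alone allow a saving of order $D$ (Proposition 5).

## 2 Related Work

**Weight Averaging.** Benefits of extrapolated soups were observed empirically in [1, 3]. Jang et al. [4] report that weights fine-tuned with different seeds resemble a Gaussian cloud whose center performs well, which motivates our assumptions. Yang et al. [5] note that a convex soup cannot remove an error direction shared by all its ingredients.

**Random Convex Hulls.** Wendel [6] proved that for i.i.d. vectors in $\mathbb R^D$ with a symmetric density,
$$\mathbb P\big(0\notin \operatorname{conv}(X_1,\dots,X_N)\big)=\mathbb P\big(\mathrm{Bin}(N-1,\tfrac12)\le D-1\big).\tag{1}$$
See [7, 8] for extensions. Hayakawa, Lyons and Oberhauser [9] show that $\lceil 3D/\alpha\rceil$ samples capture a point of Tukey depth $\alpha$ with probability at least $1/2$, and they give a version for Euclidean balls. Hayakawa [10] uses random convex hulls to bound the error of positive-weight quadrature.

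These convex-hull bounds are expressed through the dimension, which for a soup far exceeds the number of models. We replace it by the number of samples that the *affine* hull needs on the same instance. For centered Gaussians and convex cones, an asymptotic factor two can be read off from the kinematic formula in [11]. We know of no earlier comparison for general symmetric laws and star-shaped targets.

**Shattering and Gaussian Comparison.** Theorem 1 uses Pajor's form of the Sauer–Shelah lemma [12]. The link between shattering and $\ell_1$-normalized linear combinations is classical [12, 13]. Kozma and Moran [14] use the lemma to compare orientations of a graph with its subgraphs, following McDiarmid [15]. Our comparison of random signs with random subsets has the same form. Theorem 2 uses Gordon's inequalities [16, 17], which Stojnic [18] applied to Gardner's problem [19]. Theorem 4 uses the small-ball method [20] and recent results on log-concave measures [21–25].

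**Preliminary.** Fix the data, a continuous loss $\mathcal L:\mathbb R^D\to\mathbb R$, and a nonempty target
$$A=\{\theta:\mathcal L(\theta)\le\tau\}.$$
Random hyperparameters and seeds produce i.i.d. models $\theta_1,\theta_2,\dots$ with law $\mu$.

**Learned-Soup** outputs $\sum_k a_k\theta_k$ with $a_k\ge0$ and $\sum_k a_k=1$. **HL-Soup** outputs $\bar\theta+\sum_k\alpha_k(\theta_k-\bar\theta)$ with unconstrained $\alpha$, where $\bar\theta$ is the average model. These outputs form exactly the affine hull. The numbers of models that the two soups need are
$$K_{\rm LS}=\min\{K\ge1:\operatorname{conv}(\theta_1,\dots,\theta_K)\cap A\ne\emptyset\},$$
$$K_{\rm HL}=\min\{K\ge1:\operatorname{aff}(\theta_1,\dots,\theta_K)\cap A\ne\emptyset\},$$
with $\min\emptyset=\infty$. Always $K_{\rm HL}\le K_{\rm LS}$, and MEHL-Soup needs at least $K_{\rm HL}$ models. We call $\mathbb EK_{\rm LS}/\mathbb EK_{\rm HL}$ the *saving*.

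The layer-wise soups use a separate coefficient vector in each of $L$ layers. They define $K_{\rm LS+}$ and $K_{\rm HL+}$ in the same way.

Throughout, $\|\cdot\|$ is the Euclidean norm, and $c,C$ are positive absolute constants that may change from line to line.

## 3 Methodology

We first treat symmetric models (Sec. 3.1), then biased Gaussian models (Sec. 3.2), and finally layer-wise coefficients (Sec. 3.3).

### 3.1 Sign Flipping: From the Hyperplane to the Simplex

We make two assumptions about a center $\theta^\circ$, which neither soup needs to know.

**Assumption 1 (Symmetry up to $\gamma\ge1$).** For every Borel set $E$, $\mu(2\theta^\circ-E)\le\gamma\,\mu(E)$.

**Assumption 2 (Star-shaped target).** If $\theta\in A$ and $\lambda\in[0,1]$, then $\theta^\circ+\lambda(\theta-\theta^\circ)\in A$.

Exact symmetry is the case $\gamma=1$. It includes arbitrary mixtures of Gaussians centered at $\theta^\circ$, such as one covariance for each hyperparameter setting.

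Assumption 2 holds for a convex loss whenever $\tau\ge\mathcal L(\theta^\circ)$. It also holds for any loss, convex or not, that is nondecreasing along rays from $\theta^\circ$.

**Theorem 1.** *Under Assumptions 1 and 2, for every $N\ge0$,*
$$\mathbb P(K_{\rm LS}>N)\le\mathbb P\Big(K_{\rm HL}>\mathrm{Bin}\big(N,\tfrac1{1+\gamma}\big)\Big),\tag{2}$$
*where the binomial variable is independent of the models. Consequently,*
$$\mathbb EK_{\rm HL}\ge\frac{\mathbb EK_{\rm LS}}{1+\gamma}.$$
*If $\gamma=1$ and $A$ is also symmetric about $\theta^\circ$, then for $N\ge1$,*
$$\mathbb P(K_{\rm LS}>N)\le\mathbb P\big(K_{\rm HL}>1+\mathrm{Bin}(N-1,\tfrac12)\big),\qquad \mathbb EK_{\rm LS}\le2\,\mathbb EK_{\rm HL}-1.\tag{3}$$
*Both parts of (3) are equalities when $A=\{\theta^\circ\}$ and $\mu$ has a symmetric density.*

The proof is in Appendix A.1. A negative coefficient becomes positive when its model is reflected through $\theta^\circ$, and renormalizing the coefficients only moves the soup toward $\theta^\circ$. Used directly, this observation loses a factor $2^K$ in probability, because the right reflections depend on the whole sample. A shattering argument removes that loss.

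The theorem is informative even when $K_{\rm HL}$ is far smaller than $D$. For $\gamma=1$, if any hyperplane method reaches $A$ from $K$ models with probability $p$, then Learned-Soup reaches it from $N$ models with probability at least $p-\mathbb P(\mathrm{Bin}(N,\frac12)<K)$.

### 3.2 Biased Gaussian Fine-tuning

Theorem 1 requires the center of the models to meet the target. We now measure what happens when it does not.

**Assumption 3 (Gaussian models, convex target).** The law is $\mu=N(m,\Sigma)$, the set $A$ is convex, and
$$\rho=\min\{\|x\|:m+\Sigma^{1/2}x\in A\}<\infty.$$

Let $g\sim N(0,1)$ have density $\phi$ and distribution function $\Phi$, and define
$$R(\rho)=\frac1{\mathbb E(g-\rho)_+^2}=\frac1{(1+\rho^2)\Phi(-\rho)-\rho\,\phi(\rho)}.$$

**Theorem 2.** *Under Assumption 3,*
$$\mathbb EK_{\rm LS}\le R(\rho)\Big(\sqrt{\mathbb EK_{\rm HL}}+9\Big)^2.\tag{4}$$
*For every $\rho\ge0$, there is a sequence of such instances, with convex losses having Lipschitz gradients, along which $\mathbb EK_{\rm HL}\to\infty$ and the saving tends to $R(\rho)$.*

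The proof is in Appendix A.2. Some values of the sharp factor are:

| Bias $\rho$ | $0$ | $0.5$ | $1$ | $2$ | $\rho\to\infty$ |
|---|---|---|---|---|---|
| $R(\rho)$ | $2$ | $4.77$ | $13.3$ | $173$ | $\sim\sqrt{\pi/2}\,\rho^3e^{\rho^2/2}$ |

Thus, in the Gaussian convex setting, a large saving is possible only if the target lies away from the mean of the fine-tuned models. High dimension and poor conditioning cannot produce one while $\rho$ stays bounded.

### 3.3 Layer-wise Extension

The most accurate soups in [1] are layer-wise. For these, the answer depends on how the layers interact.

**Theorem 3.**

*(a) Suppose that the $L$ layers are independent under $\mu$, and each is symmetric about its block of $\theta^\circ$. Suppose that $A$ is closed under shrinking any one layer toward that block. Let $K\ge1$ and $\delta\in(0,1)$. If*
$$N\ge 2K+2\sqrt{K\ln(L/\delta)}+2\ln(L/\delta),$$
*then $\mathbb P(K_{\rm LS+}>N)\le\mathbb P(K_{\rm HL+}>K)+\delta$.*

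*(b) For every even $D$, there is a two-layer instance with a symmetric law and a convex quadratic loss minimized at its center such that, almost surely,*
$$K_{\rm HL+}=2\qquad\text{and}\qquad K_{\rm LS+}>D/2.$$

The proof is in Appendix A.3. The condition on $A$ in (a) holds for a sum of per-layer convex losses that are minimized at $\theta^\circ$.

In (b), the relative size of the two layers' errors varies between runs, and signed coefficients let one layer cancel the error of the other. Theorem 1 applies to this same instance. Global extrapolation therefore saves at most a factor two there, while layer-wise extrapolation saves more than $D/4$.

## 4 Ablation Studies

We return to global coefficients and test how much of the symmetry assumption is needed. Both results below are proved in Appendix A.4.

**Log-concavity in place of symmetry.** No dimension-free bound holds for general convex losses, but the dependence on the dimension is mild.

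**Theorem 4.** *Let $\mu$ have a log-concave density on $\mathbb R^D$, $D\ge2$. Let $A$ be convex and contain the mean of $\mu$. Then*
$$\mathbb EK_{\rm LS}\le C\log^2D\cdot\mathbb EK_{\rm HL}.$$
*If $\mathcal L$ is a convex quadratic minimized at the mean, the factor $\log^2D$ can be removed. For general convex losses, there are instances with $\mathbb EK_{\rm HL}\le40$ and $\mathbb EK_{\rm LS}\ge0.1\ln(D-1)$.*

**Depth in place of symmetry.** In view of [9], one might hope that constant Tukey depth suffices. It does not.

**Proposition 5.** *For every $D\ge2$, there is a centered law on $\mathbb R^D$, sub-Gaussian with an absolute constant, that gives mass at least $1/4$ to every closed halfspace containing $0$. For this law, with $\mathcal L(\theta)=\|\theta\|^2$ and $\tau=0$,*
$$\mathbb EK_{\rm HL}\le4\qquad\text{and}\qquad\mathbb EK_{\rm LS}\ge2D.$$

## 5 Conclusion

We measured the value of extrapolation by the number of fine-tuning runs that it saves. For symmetric models and a target that is star-shaped about their center, no hyperplane method gains more than a factor two over an exactly optimized Learned-Soup. Larger gains can come from bias, from asymmetry, or from interactions between layers, and we gave examples of each.

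Our results concern the best loss that a soup can represent. They do not address the difficulty of optimizing softmax coefficients, or the gap between validation and test loss, and we have not tested the assumptions on real checkpoints. The gap between $\log D$ and $\log^2D$ in Theorem 4 remains open.

## A Proofs

### A.1 Proof of Theorem 1

A family $\mathcal F\subseteq\{\pm1\}^n$ *shatters* $S\subseteq[n]$ if every sign pattern on $S$ is the restriction of a member of $\mathcal F$. For $q=1/2$ the next lemma is Pajor's [12], and the usual induction gives the biased version.

**Lemma 6.** *Let $\varepsilon_1,\dots,\varepsilon_n$ be independent signs, each taking both values with probability at least $q$. Let $S$ contain each index independently with probability $q$. Then*
$$\mathbb P(\varepsilon\in\mathcal F)\le\mathbb P(\mathcal F\text{ shatters }S).$$

*Proof.* For $n=0$, both sides indicate whether $\mathcal F$ is nonempty. For $n\ge1$, let $\mathcal F_\pm=\{\sigma:(\sigma,\pm1)\in\mathcal F\}$ and $\varepsilon'=(\varepsilon_1,\dots,\varepsilon_{n-1})$. Conditioning on $\varepsilon'$ gives
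$$\mathbb P(\varepsilon\in\mathcal F)\le(1-q)\,\mathbb P(\varepsilon'\in\mathcal F_+\cup\mathcal F_-)+q\,\mathbb P(\varepsilon'\in\mathcal F_+\cap\mathcal F_-).$$
If the union shatters $S'\subseteq[n-1]$, then $\mathcal F$ shatters $S'$. If the intersection shatters $S'$, then $\mathcal F$ shatters $S'\cup\{n\}$. Apply the induction hypothesis to both terms. ∎

**Proof of (2).** Translate so that $\theta^\circ=0$, and put $q=1/(1+\gamma)$. Write $\theta_k=\varepsilon_kx_k$, where the first nonzero coordinate of $x_k$ is positive. If $\theta_k=0$, let $\varepsilon_k$ be a fair sign.

By Assumption 1, given $x_1,\dots,x_N$, the signs are independent and take each value with probability at least $q$. Define
$$\mathcal F=\{\sigma\in\{\pm1\}^N:\operatorname{conv}(\sigma_1x_1,\dots,\sigma_Nx_N)\cap A=\emptyset\}.$$
This family depends only on the $x_k$, and $K_{\rm LS}>N$ exactly when $\varepsilon\in\mathcal F$. We claim that
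$$\mathcal F\text{ shatters }S\quad\Longrightarrow\quad\operatorname{aff}(\theta_k:k\in S)\cap A=\emptyset.\tag{5}$$

Suppose that $y=\sum_{k\in S}a_k\theta_k\in A$ with $\sum_ka_k=1$. Then $\|a\|_1\ge1$. Put $\sigma_k=\operatorname{sign}(a_k)\varepsilon_k$ for $k\in S$, with $\operatorname{sign}(0)=1$. By Assumption 2,
$$\sum_{k\in S}\frac{|a_k|}{\|a\|_1}\,\sigma_kx_k=\frac y{\|a\|_1}\in A.\tag{6}$$
The left side is a convex combination, so no extension of $\sigma$ belongs to $\mathcal F$. This proves (5).

Draw $S$ independently of the models, and apply Lemma 6 conditionally on the $x_k$. Then
$$\mathbb P(K_{\rm LS}>N)\le\mathbb P\big(\operatorname{aff}(\theta_k:k\in S)\cap A=\emptyset\big)=\mathbb P(K_{\rm HL}>|S|).$$
The equality holds because the models are i.i.d. This is (2).

The sum $\sum_{N\ge0}\mathbb P(\mathrm{Bin}(N,q)<k)$ is the expected time of the $k$th success, which is $k/q$. Summing (2) over $N$ therefore gives $\mathbb EK_{\rm LS}\le\mathbb EK_{\rm HL}/q$.

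**Proof of (3).** If $A=-A$, then $\mathcal F=-\mathcal F$. Hence $\mathcal F_+$ has the same density in $\{\pm1\}^{N-1}$ as $\mathcal F$ has in $\{\pm1\}^N$. Moreover, if $\mathcal F_+$ shatters $S'$, then $\mathcal F$ shatters $S'\cup\{N\}$.

Applying Lemma 6 to $\mathcal F_+$ and using (5) gives the first inequality. Summing it gives $\mathbb EK_{\rm LS}\le1+2(\mathbb EK_{\rm HL}-1)$.

If $A=\{0\}$ and $\mu$ has a density, then $K_{\rm HL}=D+1$ almost surely, and equality follows from (1). ∎

### A.2 Proof of Theorem 2

Let $G$, $g$ and $h$ be an independent standard Gaussian matrix and vectors of matching sizes. We use two forms of Gordon's comparison.

- **(G1)** [16] If $G$ has $K$ columns and $T$ is a compact subset of the unit sphere, then
$$\mathbb E\min_{\|u\|=1}\max_{v\in T}\langle v,Gu\rangle\ge\mathbb E\max_{v\in T}\langle g,v\rangle-\sqrt K.$$
- **(G2)** [16, 17] If $w$ and $u$ range over compact subsets of unit spheres and $\psi$ is continuous, then
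$$\mathbb P\Big(\min_w\max_u\,[\langle w,Gu\rangle+\psi(w,u)]<0\Big)\le2\,\mathbb P\Big(\min_w\max_u\,[\langle g,w\rangle+\langle h,u\rangle+\psi(w,u)]\le0\Big).$$

We also use Gaussian concentration. A 1-Lipschitz function of a standard Gaussian vector has variance at most 1, and deviates from its mean by $t$ in a given direction with probability at most $e^{-t^2/2}$.

**Reduction.** Write $\theta_k=m+\Sigma^{1/2}X_k$ with $X_k$ standard Gaussian, and let $B$ be the preimage of $A$. It is closed and convex, at distance $\rho$ from the origin.

We may assume that $B$ is compact. Indeed, intersecting $B$ with the centered ball of radius $r\ge\rho$ preserves $\rho$ and can only increase $K_{\rm LS}$. As $r\to\infty$, the new $K_{\rm HL}$ decreases to the original one and is at most $D+1$ almost surely. So (4) passes to the limit.

Let $X$ be the matrix with columns $X_k$. Define
$$\sigma(w)=\min_{x\in B}\langle w,x\rangle,\qquad T=\{(w,s):\|w\|^2+s^2=1,\ s\le\sigma(w)\}.$$
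Let $\omega=\mathbb E\max_{v\in T}\langle\hat g,v\rangle$, where $\hat g\sim N(0,I_{D+1})$. Since $(0,-1)\in T$, we have $\omega\ge0$.

**Step 1: the hyperplane needs about $\omega^2$ models.** For $y\in\mathbb R^K$, put
$$Z(X,y)=\min_{\|u\|=1}\max_{(w,s)\in T}\big[s\langle y,u\rangle-\langle w,Xu\rangle\big].$$
If $Xa\in B$ and $\sum_ka_k=1$, then the choice $u=a/\|a\|$ shows that $Z(X,\mathbf 1)\le0$.

The function $Z$ is 1-Lipschitz in each argument. By rotation invariance, $\mathbb E_XZ(X,y)$ depends only on $\|y\|$. For $y\sim N(0,I_K)$,
$$\mathbb E\big|\|y\|-\sqrt K\big|\le\mathbb E\big|\|y\|^2-K\big|/\sqrt K\le\sqrt2.$$
Applying (G1) to the matrix $-X$ with the row $y$ appended, we obtain $\mathbb EZ(X,\mathbf 1)\ge\omega-\sqrt K-\sqrt2$. Concentration now gives
$$\mathbb P\big(\sqrt{K_{\rm HL}}\le\omega-\sqrt2-t\big)\le e^{-t^2/2}\qquad(t\ge0).$$
Integrating over $t$ yields
$$\omega\le\mathbb E\sqrt{K_{\rm HL}}+\sqrt2+\sqrt{\pi/2}\le\sqrt{\mathbb EK_{\rm HL}}+2.7.\tag{7}$$

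**Step 2: about $R\omega^2$ models suffice for the simplex.** Write $R=R(\rho)$, so that $R\ge2$. Let $U$ be the set of nonnegative unit vectors in $\mathbb R^N$.

If $K_{\rm LS}>N$, strict separation gives a unit vector $w$ with $\langle w,X_k\rangle<\sigma(w)$ for all $k\le N$. Apply (G2) with $\psi(w,u)=-\sigma(w)\langle\mathbf 1,u\rangle$ to get
$$\mathbb P(K_{\rm LS}>N)\le2\,\mathbb P\Big(\min_{\|w\|=1}\Big[\langle g,w\rangle+\max_{u\in U}\langle h-\sigma(w)\mathbf 1,u\rangle\Big]\le0\Big).\tag{8}$$
Define
$$W=\max_{(w,s)\in T}\langle-g,w\rangle,\qquad n_+=\#\{k:h_k>0\},\qquad V=\min\big\{\|(h-\rho\mathbf 1)_+\|,\sqrt{n_+}\big\}.$$
Then $W\ge0$, and $\mathbb EW\le\omega$ by Jensen's inequality.

Suppose that $V>W$. Fix a unit vector $w$, note that $\sigma(w)\le\rho$, and put $s=\min\{\sigma(w),0\}$. Since $(w,s)/\sqrt{1+s^2}\in T$,
$$\langle g,w\rangle\ge-\sqrt{1+s^2}\,W.$$
Since $V>0$, some $h_k$ exceeds $\rho$. Hence the inner maximum in (8) equals $\|(h-\sigma(w)\mathbf 1)_+\|$. There are two cases.

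- If $\sigma(w)\ge0$, this norm is at least $V$, and $s=0$.
- If $\sigma(w)<0$, its square is at least $\|h_+\|^2+s^2n_+\ge(1+s^2)V^2$.

In both cases the bracket in (8) is at least $V-W>0$. Therefore $\mathbb P(K_{\rm LS}>N)\le2\,\mathbb P(V\le W)$.

Now suppose that $\sqrt{N/R}\ge\omega+1+t$. The variable $\|(h-\rho\mathbf 1)_+\|$ is 1-Lipschitz with second moment $N/R$, so its mean is at least $\sqrt{N/R}-1\ge\omega+t$. Each of the events
$$W\ge\omega+\tfrac t2,\qquad\|(h-\rho\mathbf 1)_+\|\le\omega+\tfrac t2,\qquad\sqrt{n_+}\le\omega+\tfrac t2$$
has probability at most $e^{-t^2/8}$. For the first two this is Gaussian concentration. The third implies $n_+\le N/2-(t/2)\sqrt{N/2}$, because $R\ge2$, so Hoeffding's inequality applies. Thus $\mathbb P(K_{\rm LS}>N)\le6e^{-t^2/8}$.

It follows that $\xi=\big(\sqrt{(K_{\rm LS}-1)/R}-\omega-1\big)_+$ satisfies $\mathbb P(\xi\ge t)\le6e^{-t^2/8}$. Hence $\mathbb E\xi^2\le8\ln6+8<25$. By Minkowski's inequality,
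$$\mathbb EK_{\rm LS}\le1+R(\omega+6)^2.$$
Together with (7), this proves (4).

**Step 3: sharpness.** Fix $\rho$ and $\eta\in(0,1)$, and let $d\to\infty$. Take standard Gaussian models $\theta_k=(h_k,Y_k)\in\mathbb R\times\mathbb R^{d^2}$, and set
$$A=\{(x,y):x\ge\rho+\|y\|/\sqrt d\},\qquad\mathcal L=\operatorname{dist}(\cdot,A)^2,\qquad\tau=0.$$
The set $A$ is convex and at distance $\rho$ from the origin. The loss is convex with a 2-Lipschitz gradient.

Let $Y$ have $O(d)$ columns $Y_k$. By the standard bounds on Gaussian singular values, with probability $1-e^{-\Omega(d)}$,
$$\|Ya\|/\sqrt d=(1+o(1))\sqrt d\,\|a\|\quad\text{uniformly in }a.\tag{9}$$

First take $K=\lceil(1+\eta)d\rceil$ models, and put $b=h-\bar h\mathbf 1$, where $\bar h$ is the average of the $h_k$. Then $\langle b,h\rangle=\|b\|^2\sim\chi^2_{K-1}$. By (9), $\langle b,h\rangle>\|Yb\|/\sqrt d$ with probability $1-e^{-\Omega(d)}$. In that case the affine coefficients $\mathbf 1/K+Mb$ reach $A$ for large $M$. Since $K_{\rm HL}\le d^2+2$ almost surely,
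$$\mathbb EK_{\rm HL}\le(1+\eta+o(1))d.$$

Next take $N=\lfloor(1-\eta)Rd\rfloor$ models. If simplex coefficients $a$ reach $A$, then by (9),
$$\|(h-\rho\mathbf 1)_+\|\,\|a\|\ge\langle a,h-\rho\mathbf 1\rangle\ge(1-o(1))\sqrt d\,\|a\|.$$
By the law of large numbers, this has probability $o(1)$. Hence $\mathbb EK_{\rm LS}\ge(1-\eta-o(1))Rd$.

Since $\eta$ is arbitrary, these two bounds and (4) give $\mathbb EK_{\rm HL}\sim d$ and $\mathbb EK_{\rm LS}\sim Rd$. ∎

### A.3 Proof of Theorem 3

**(a)** Translate so that $\theta^\circ=0$, and write $\theta_k^{(l)}=\varepsilon_{kl}x_k^{(l)}$ as in A.1. Given the $x_k^{(l)}$, the $NL$ signs are independent and fair. Let $\mathcal F$ consist of the sign arrays for which no layer-wise convex combination lies in $A$.

Let $S\subseteq[N]\times[L]$ have slices $S_1,\dots,S_L$. Suppose that a layer-wise affine combination, supported on $S_l$ in layer $l$, lies in $A$. Apply (6) in each layer. This shrinks each layer by its own factor in $(0,1]$, so the result stays in $A$. Hence $\mathcal F$ does not shatter $S$.

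Now draw $S$ uniformly, and condition on a value with $|S_l|\ge K$ for all $l$. The layers are independent. So the blocks indexed by the first $K$ elements of each $S_l$ have the same joint law as the blocks of $\theta_1,\dots,\theta_K$. Lemma 6 therefore gives
$$\mathbb P(K_{\rm LS+}>N)\le\mathbb P(K_{\rm HL+}>K)+L\,\mathbb P\big(\mathrm{Bin}(N,\tfrac12)<K\big).$$
By Hoeffding's inequality, the last term is at most $Le^{-(N-2K)^2/(2N)}\le\delta$.

**(b)** Let $n=D/2$ and $\theta_k=(Y_k,\xi_kY_k)$, where $Y_k\sim N(0,I_n)$ and $\xi_k\sim\mathrm{Unif}[1,2]$ are independent. This law is symmetric. Take $\mathcal L(\theta)=\|\theta^{(1)}+\theta^{(2)}\|^2$ and $\tau=0$. With coefficients $a$ and $b$ in the two layers, the loss is
$$\Big\|\sum_k(a_k+\xi_kb_k)Y_k\Big\|^2.$$

One model almost surely has positive loss. With two models, $\xi_1\ne\xi_2$ almost surely, so we can solve $b_1+b_2=1$ and $\xi_1b_1+\xi_2b_2=-1$. The coefficients $a_k=-\xi_kb_k$ then sum to one and give zero loss.

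For simplex coefficients, $\sum_k(a_k+\xi_kb_k)\ge2$. Since $Y_1,\dots,Y_n$ are almost surely linearly independent, $n$ models cannot give zero loss. ∎

### A.4 Proofs of Theorem 4 and Proposition 5

A *gauge* is a finite, nonnegative, convex, positively homogeneous function. We use three facts about an isotropic log-concave vector $Y$ in $\mathbb R^D$.

- **(L1)** For every 1-Lipschitz $f$, $\mathbb E\,e^{c|f(Y)-\mathbb Ef(Y)|}\le2$. This is the standard consequence of the dimension-free Poincaré inequality, that is, the recently proved Kannan–Lovász–Simonovits conjecture [21].
- **(L2)** For every gauge $F$ and a standard Gaussian vector $g$,
$$\frac{\mathbb EF(g)}{C\sqrt{\log D}}\le\mathbb EF(Y)\le C\sqrt{\log D}\;\mathbb EF(g).$$
This is [25, Theorem 1.2], which combines [22–24].
- **(L3)** For every seminorm $p$, $\mathbb Ep(Y)\ge c\,(\mathbb Ep(Y)^2)^{1/2}$. This follows from Borell's lemma.

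**Setup.** After an affine change of variables, the models $X_k$ are isotropic and $0\in A$. Define
$$P=\{w:\|w\|\le1,\ \langle w,x\rangle\le1\text{ for all }x\in A\},\qquad F(x)=\max_{w\in P}\langle w,x\rangle.$$
Then $F$ is a 1-Lipschitz gauge, and $F\le1$ on $A$.

Let $\varphi_-$ and $\varphi_+$ be the infimum and supremum of $\mathbb EF(Y)$ over all isotropic log-concave $Y$. We will show that
$$\mathbb EK_{\rm LS}\le C(1+\varphi_+^2),\qquad\mathbb EK_{\rm HL}\ge c(1+\varphi_-^2).\tag{10}$$
By (L2), $\varphi_+\le C\varphi_-\log D$, so (10) implies the first claim of the theorem.

Put $\varphi(u)=\mathbb EF(Xu)$ for $u\in\mathbb R^K$. The vector $Xu/\|u\|$ is isotropic and log-concave, so
$$\varphi_-\|u\|\le\varphi(u)\le\varphi_+\|u\|.$$
Write $u_S$ for $u$ with its entries outside $S$ set to zero. Jensen's inequality gives $\varphi(u_S)\le\varphi(u)$.

**Step 1: the simplex.** If $K_{\rm LS}>N$, separation gives $w\ne0$ and $s=\sup_{x\in A}\langle w,x\rangle\ge0$ with $\langle w,X_k\rangle>s$ for all $k\le N$. Normalize so that $\max\{\|w\|,s\}=1$. Then $w\in P$.

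The function $x\mapsto(s-\langle w,x\rangle)_+$ has empirical mean zero. Its population mean is at least $\max\{s,\frac12\mathbb E|\langle w,X_1\rangle|\}$, which is at least $c$ by (L3).

By symmetrization and contraction, the expected supremum of population mean minus empirical mean, over $P\times[0,1]$, is at most
$$\frac2N\,\mathbb E\Big[\Big|\sum_k\varepsilon_k\Big|+F\Big(-\sum_k\varepsilon_kX_k\Big)\Big]\le\frac{2(1+\varphi_+)}{\sqrt N},$$
where the $\varepsilon_k$ are independent fair signs. By Markov's inequality, $\mathbb P(K_{\rm LS}>N)\le\frac12$ for $N=\lceil C(1+\varphi_+^2)\rceil$. Repeating with independent batches gives $\mathbb EK_{\rm LS}\le2N$.

**Step 2: concentration over permutations.** Call $v\in\mathbb R^K$ *dyadic* if the absolute values of its nonzero entries are integer powers of two. We claim that for a fixed dyadic $v$ and $t\ge0$, with probability at least $1-e^{-t}$,
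$$|F(Xv')-\varphi(v)|\le C\|v\|(\sqrt K+t)\quad\text{for every permutation }v'\text{ of }v.\tag{11}$$

Assume $v\ne0$, and rescale by a power of two so that $\sqrt K/2<\|v\|\le\sqrt K$. *Level $j$* consists of the entries of magnitude $2^j$, so only levels with $4^j\le K$ occur. For these $j$, put
$$r_j=K(1+|j|)\min\{1,4^{-j}\}.$$
Then $r_j\ge1+|j|$, and level $j$ has at most $r_j$ entries.

The *$j$-prefix* of $v'$ is its restriction to the levels $\ge j$. There are at most $e^{3r_j}$ possible $j$-prefixes:

- For $j\ge0$, a prefix divided by $2^j$ is an integer vector of squared norm at most $K4^{-j}$. With $\lambda=1+2j$, the number of these is at most $e^{\lambda K4^{-j}}\big(\sum_{n\in\mathbb Z}e^{-\lambda n^2}\big)^K\le e^{3r_j}$.
- For $j<0$, there are at most $e^{3K}$ choices of the $0$-prefix and $(2|j|+1)^K$ choices of the remaining entries.

Reveal the columns of $X$ level by level, from the largest level down. Let $\Delta_j$ be the change in the conditional expectation of $F(Xv')$ when level $j$ is revealed. The columns are i.i.d. and the multiset of entries is fixed, so $\Delta_j$ depends on $v'$ only through its $j$-prefix.

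The variable $\Delta_j$ is a sum of at most $r_j$ martingale differences. Given the earlier columns, each difference is a centered $2^j$-Lipschitz function of one column. By (L1), $\mathbb E\,e^{c|\Delta_j|/2^j}\le2^{r_j}$. A union bound shows that
$$|\Delta_j|\le2^j(6r_j+t)/c$$
for all levels and all prefixes, except with probability $\sum_je^{-2r_j-t}\le e^{-t}$. Finally, $\sum_j2^jr_j\le CK$ and $\sum_j2^j\le2\sqrt K$, which proves (11).

**Step 3: the hyperplane.** We may assume $\varphi_->0$. Put $p_\pm=\mathbb EF(\pm X_1)\ge\varphi_-$ and $\eta=1/(64K)$. Let $\mathcal V$ be the set of dyadic vectors whose positive entries lie in $[\eta/p_+,2/p_+]$ and whose negative entries lie in $[-2/p_-,-\eta/p_-]$.

The entries take $O(\log 2K)$ values, so $\mathcal V$ has at most $e^{C\log^2(2K)}$ elements up to permutation. Since $\log^2(2K)\le C\sqrt K$, (11) shows that with probability at least $3/4$,
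$$|F(Xv)-\varphi(v)|\le C\sqrt K\,\|v\|\quad\text{for all }v\in\mathcal V.\tag{12}$$
By Markov's inequality, with probability at least $3/4$,
$$\sum_{k\le K}\big(F(X_k)/p_++F(-X_k)/p_-\big)\le8K.\tag{13}$$

Assume both events, and take any $u$ with $\varphi(u)=1$. Let $p_k=p_+$ if $u_k\ge0$, and $p_k=p_-$ otherwise. Then $|u_k|p_k=\varphi(u_{\{k\}})\le1$.

Define $v$ by giving $v_k$ the sign of $u_k$, with zero counted as positive, and letting $|v_k|$ be the smallest power of two that is at least $\max\{|u_k|,\eta/p_k\}$. Every $v_S$ lies in $\mathcal V$, and
$$\|v\|\le2\|u\|+2\eta\sqrt K/\varphi_-\le3/\varphi_-.$$
Also $\varphi(v)\ge1$, because $u$ is a convex combination of the $v_S$.

Let $I=\{k:|u_k|p_k\ge\eta\}$. The vector $2(v-u)_I$ is a convex combination of the $v_S$. Outside $I$, the entry $v_k-u_k$ has the sign of $v_k$ and magnitude at most $2\eta/p_k$. So (13) gives $F(X(v-u)_{I^c})\le16\eta K=\frac14$. By subadditivity and (12),
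$$F(Xu)\ge F(Xv)-\tfrac12\max_SF(Xv_S)-\tfrac14\ge\tfrac12\varphi(v)-\tfrac14-\frac{C\sqrt K}{\varphi_-}\ge\tfrac14-\frac{C\sqrt K}{\varphi_-}.$$

On the other hand, $\sum_ku_k\le\sqrt K\|u\|\le\sqrt K/\varphi_-$. If $K\le c\varphi_-^2$, we conclude that $F(Xu)>\sum_ku_k$. By homogeneity this holds for all $u\ne0$. In particular $F>1$ on the affine hull, which therefore misses $A$.

Thus $\mathbb P(K_{\rm HL}>K)\ge\frac12$ whenever $K\le c\varphi_-^2$. Since $K_{\rm HL}\ge1$, this completes (10).

**Step 4: quadratic losses.** Here $A=\{x:x^\top Qx\le1\}$ or $A=\ker Q$, for some $Q\succeq0$.

In the first case, let $M=\min\{Q,I\}^{1/2}$, with the minimum taken eigenvalue by eigenvalue. The image of the unit ball under $M$ lies in $P$, so $F(x)\ge\|Mx\|$. Split $x=y+z$ according to whether the eigenvalues of $Q$ are at most 1 or exceed 1. Then
$$F(x)\le\|Q^{1/2}y\|+\|z\|\le\sqrt2\,\|Mx\|.$$
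In the second case, $F(x)=\|Mx\|$, where $M$ is the orthogonal projection onto the range of $Q$.

In both cases, (L3) shows that $\varphi_-$ and $\varphi_+$ are within constant factors of the Frobenius norm of $M$. So (10) gives $\mathbb EK_{\rm LS}\le C\,\mathbb EK_{\rm HL}$.

**Step 5: a logarithmic saving.** Let $n=D-1$. Take models $(h,Y_1,\dots,Y_n)$ with independent coordinates, where $h\sim\mathrm{Unif}[-1,1]$ and each $Y_j$ has density $2(2-y)/9$ on $[-1,2]$. This law is centered and log-concave. Take the convex loss
$$\mathcal L(x,y)=\big(1.8\,x+\max_jy_j\big)_+,\qquad\tau=0.$$

After at most 40 models in expectation, we have one model $\theta$ with $h\le-0.9$ and one model $\theta'$ with $h\ge0.9$. The soup $3\theta-2\theta'$ has $x\le-4.5$ and all $y_j\le8$, so its loss is zero. Hence $\mathbb EK_{\rm HL}\le40$.

Next, $\mathbb P(Y_j>1.8)=1/225$. Let $N=\lfloor\log_{225}n\rfloor$. With probability at least $1-1/e$, some coordinate $j$ exceeds $1.8$ in each of the first $N$ models. Every convex combination of them then has $x\ge-1$ and $y_j>1.8$, so its loss is positive. Hence
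$$\mathbb EK_{\rm LS}\ge(1-1/e)(N+1)\ge0.1\ln n.\qquad∎$$

**Proof of Proposition 5.** Let $U\sim\mathrm{Unif}[1,2]$ and $Y\sim N(0,I_{D-1})$ be independent. A model is $(U,0)$ or $(-U,Y)$, each with probability $\frac12$. This law is centered and sub-Gaussian with an absolute constant.

Consider a halfspace $\{\langle w,\theta\rangle\ge0\}$. If $w_1\ge0$, it contains every model of the first type. If $w_1<0$, it contains a model of the second type with conditional probability at least $\frac12$. Its mass is therefore at least $\frac14$, and every closed halfspace containing $0$ contains one of this form.

Two models of the first type almost surely span a line through $0$, so $\mathbb EK_{\rm HL}\le4$.

A convex combination equal to $0$ must put positive weight on models of the second type. It then gives a linear dependence among their Gaussian parts. Almost surely this requires at least $D$ models of the second type, so $\mathbb EK_{\rm LS}\ge2D$. ∎
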